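# A SHORT PROOF OF THE EIGENVALUE CRITERION FOR GAUSS-NEWTON ITERATION, WITH A CORRECTION AT SPECTRAL RADIUS ONE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The subject of this paper is the convergence theorem given by Bekey and McGhee (1) for Gauss-Newton adjustment of the parameters of a dynamic system. It concerns a model which is analytic, with a nonsingular regression matrix, in a neighborhood of a regular least-squares minimum. It asserts that the iteration converges from all nearby starting points exactly when a certain matrix $Q$ has spectral radius $\rho<1$.

The assertion cannot be proved as printed, because its "only if" part is false when $\rho=1$. Every other case is proved here: a region of convergence exists when $\rho<1$ and does not exist when $\rho>1$. The iterates are understood to remain in the neighborhood on which the hypotheses are made. If convergence is required to occur at a uniform geometric rate, the equivalence holds without exception.

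Both directions are obtained from one identity, which amounts to completing a square. No matrix equation has to be solved, and no invariant manifold is constructed. The proof covers iterates which move away from the minimum and later return, and it allows the Jacobian of the iteration to be singular everywhere.

Section 2 formulates the problem and compares the argument with earlier ones. Section 3 shows by examples why the two qualifications above are needed. The theorem and its complete proof are given in the appendix.

## 2. GAUSS-NEWTON ITERATION

### 2.1 The Iteration Map

Let $y(t;p)$ be the response of a system with parameter vector $p\in\mathbb R^m$, and let $y_d$ be a square integrable desired response. With $e=y-y_d$, put

$$\phi(p)=\int_0^T e^2\,dt,\qquad S(p)=\int_0^T\nabla y\,\nabla y'\,dt,\qquad D(p)=\int_0^T e\left[\frac{\partial^2y}{\partial p_j\partial p_k}\right]dt. \tag{1}$$

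Gradients are taken with respect to $p$, and a prime denotes transposition. One Gauss-Newton step replaces $p$ by

$$G(p)=p-\tfrac12S(p)^{-1}\nabla\phi(p). \tag{2}$$

We write $G^k$ for the $k$-th iterate of $G$, and $J_k$ for the Jacobian matrix of $G^k$.

Let $p_o$ minimize $\phi$, and let $U$ be an open neighborhood of $p_o$ on which $S$ is nonsingular. Bekey and McGhee assume uniformly convergent Taylor series on such a neighborhood. We use this assumption in the following local form: near each point of $U$, the response is the sum of a power series in $p$, with coefficients continuous in $t$, which converges absolutely and uniformly in $(t,p)$. We then say that $y$ is *analytic on $U$, uniformly in $t$*.

Such series can be differentiated in $p$, multiplied, and integrated in $t$ term by term. Hence $\phi$, $S$ and $G$ are real analytic on $U$, and the Hessian of $\phi$ is $2(S+D)$.

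### 2.2 Regions of Convergence

A *region of convergence* is an open ball about $p_o$ from every point of which the iterates remain in $U$ and tend to $p_o$. Its existence means that $p_o$ is a point of attraction of the map $G$ with domain $U$, in the sense of Ortega and Rheinboldt (2, Definition 10.1.1). The iterates may leave the ball itself. The set $U$ may be as large as the hypotheses permit, up to the whole parameter space.

The criterion is expressed in terms of

$$Q=S_o^{-1}D_o,\qquad S_o=S(p_o),\quad D_o=D(p_o). \tag{3}$$

Throughout, $\rho$ denotes the largest absolute value of an eigenvalue of $Q$. The further assumption of Bekey and McGhee that $S_o+D_o$ is positive definite will not be needed.

### 2.3 Earlier Methods of Proof

Bekey and McGhee (1) show that each step multiplies the parameter error by $-Q$ plus a small remainder, and infer both directions at once. Three separate matters are involved in that inference.

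The first is convergence when $\rho<1$. This is a case of Ostrowski's theorem (2, Section 10.1). Its application to least squares is well known; see Wedin (3) and the survey of Messerer, Baumgärtner and Diehl (4). This half already has a very short proof. The only economy here is that it needs no estimate of its own.

The second is instability when $\rho>1$. One standard proof uses an indefinite quadratic form, in the tradition of Lyapunov and Chetaev. As presented by Bof, Carli and Schenato (5), it requires a solvability lemma for the discrete Lyapunov equation, a rescaling, and a determination of the sign of the solution. Another proof splits the space into spectral subspaces and estimates the two components to obtain an invariant cone, as in Loh et al. (6, Theorem 4.5).

The third is that instability does not exclude convergence, since an iterate which is driven away may come back. The usual remedy, followed by Lee et al. (7) and by Muşat and Boumal (8), is to construct a center-stable manifold or set and show that its preimages have measure zero. This requires $J_1$ to be nonsingular almost everywhere, which the present hypotheses do not ensure. For example, if one parameter enters linearly, as the amplitude of a signal orthogonal to the rest of the model, then it reaches its final value in one step and $\det J_1$ vanishes identically.

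### 2.4 The Present Method

Since $Q$ is self-adjoint for the inner product defined by $S_o$, a suitable quadratic form can simply be written down. In the corresponding norm it is $\|Qh\|^2-a\|h\|^2$. The choice $a<1$ gives convergence and the choice $a>1$ gives instability. Applied to the difference of two sequences of iterates, the same form replaces the center-stable manifold. Returning iterates are then handled by a comparison of ranks.

Several of the underlying ideas are borrowed. Lyapunov functions on pairs of orbits were used by Lewowicz (9). Confining bounded orbits by means of a quantity which would otherwise grow without bound is also the mechanism of Muşat and Boumal (8). Stabilization of the generic rank of iterates is a familiar device, found for instance in Sun and Zhao (10, Lemma 4.2.4). What this paper offers is their combination with the explicit identity, Eq. (11), in a short and complete proof.

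## 3. EXAMPLES

In the examples, $T=2\pi$, $p_o=0$, and the response solves $\ddot y+y=0$ with initial conditions depending on one parameter.

### 3.1 Spectral Radius One

Linearization is well known to be inconclusive for general maps at an eigenvalue of modulus one. The same is true of Gauss-Newton maps. Take

$$y(t;p)=\cos\bigl(t+\theta(p)\bigr),\qquad y_d(t)=2\cos t, \tag{4}$$

where $\theta(p)$ is either $p$ or $\arctan p$. Writing $\theta_p=d\theta/dp$, we find

$$\phi=\pi(5-4\cos\theta),\qquad S=\pi\theta_p^2,\qquad G(p)=p-\frac{2\sin\theta}{\theta_p}. \tag{5}$$

For both choices, zero is a global minimum, $S_o=D_o=\pi$, and $Q=1$. All the hypotheses of Bekey and McGhee hold on $U=(-\frac12,\frac12)$.

If $\theta=p$, then

$$G(p)=p-2\sin p. \tag{6}$$

For nonzero $p\in U$ we have $0<(\sin p)/p<1$, so $|G(p)|<|p|$. The absolute values of the iterates therefore decrease to a limit $\ell$. Since $G$ is odd and continuous, $|G(\ell)|=\ell$, and hence $\ell=0$. Thus $U$ is a region of convergence although $\rho=1$. This disproves the printed statement.

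If $\theta=\arctan p$, then

$$G(p)=p\left(1-2\sqrt{1+p^2}\right). \tag{7}$$

Now $|G(p)|>|p|$ for every $p\ne0$, and there is no region of convergence. The two problems have the same $S_o$ and $D_o$, so no condition on these matrices alone can be both necessary and sufficient in all cases.

### 3.2 Iterates Which Leave the Neighborhood

The hypotheses say nothing about the model outside $U$, and there it can be arranged to send every point to the minimum. Let $y_d=0$ and $y=p\sin t+g(p)\cos t$, where $g=1+p^2$ on $U=(-\frac14,\frac14)$ and $g=17/16$ elsewhere. At the two corners take derivatives from the outside. Then $Q=2$, and

$$G(p)=-\frac{2(1-p^2)}{1+4p^2}\,p\quad(p\in U),\qquad G(p)=0\quad(p\notin U). \tag{8}$$

Since $|G(p)|\ge\frac32|p|$ on $U$, every nonzero starting point is carried out of $U$ and then to zero. A necessary condition on $Q$ can therefore be expected only when the iteration is confined to the set on which the hypotheses hold.

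## 4. CONCLUSIONS

For Gauss-Newton iteration within a neighborhood where the model is analytic and the regression matrix is nonsingular, the criterion of Bekey and McGhee is correct whenever $\rho\neq1$. One explicit quadratic form proves both directions. When $\rho=1$ the matrices $S_o$ and $D_o$ do not in general decide convergence, but convergence at a uniform geometric rate is impossible.

## APPENDIX

### The Eigenvalue Criterion for a Region of Convergence

Besides the spectral theorem for self-adjoint matrices, two textbook facts are used.

* *Baire's theorem.* If an open ball in $\mathbb R^m$ is a countable union of relatively closed sets, one of them contains an open ball.
* *The identity theorem.* A real analytic function on an open ball which vanishes on a smaller open ball vanishes identically.

**Theorem:**

Let $p_o$ minimize $\phi$. Suppose that on an open neighborhood $U$ of $p_o$ the response $y$ is analytic, uniformly in $t$, and $S$ is nonsingular. Let $\rho$ be the spectral radius of $Q=S_o^{-1}D_o$. Regions of convergence are defined as in Section 2.2, with iterates remaining in $U$.

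(a) If $\rho<1$, there is a region of convergence on which, for some constants $C$ and $0<\gamma<1$,

$$|G^k(p)-p_o|\le C\gamma^k|p-p_o|,\qquad k=0,1,2,\dots \tag{9}$$

(b) If $\rho>1$, there is no region of convergence.

(c) If $\rho=1$, a region of convergence may or may not exist, but Eq. (9) cannot hold on one.

In particular, when $\rho\ne1$, a region of convergence exists if and only if $\rho<1$. In all cases, a region satisfying Eq. (9) exists if and only if $\rho<1$.

**Proof:**

*The basic inequality.* Place the origin at $p_o$. The matrix $S_o$ is a nonsingular Gram matrix, so $\langle u,v\rangle=u'S_ov$ is an inner product; let $\|\cdot\|$ be its norm. Since $S_oQ=D_o$ is symmetric, $Q$ is self-adjoint. Since $\nabla\phi(0)=0$, Eq. (2) gives

$$G(0)=0,\qquad J_1(0)=I-S_o^{-1}(S_o+D_o)=-Q. \tag{10}$$

Let $a>0$ be any number which is not an eigenvalue of $Q^2$, and put

$$V(h)=\|Qh\|^2-a\|h\|^2.$$

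Then

$$V(-Qh)-aV(h)=\|Q^2h\|^2-2a\|Qh\|^2+a^2\|h\|^2=\|(Q^2-aI)h\|^2. \tag{11}$$

The right side has a positive minimum on the unit sphere. By continuity and homogeneity there is an $\eta>0$ such that

$$V(Ah)\ge aV(h)\quad\text{for all }h,\text{ whenever }\|A+Q\|\le\eta. \tag{12}$$

Choose an open ball $N\subset U$ about the origin on which $\|J_1+Q\|\le\eta$. For $x,z\in N$ we have $G(x)-G(z)=A(x-z)$, where $A$ is the average of $J_1$ over the segment from $z$ to $x$. Hence

$$V\bigl(G(x)-G(z)\bigr)\ge aV(x-z),\qquad x,z\in N. \tag{13}$$

*Part (a).* Take $\rho^2<a<1$. Then $-V$ is positive definite, so $\sqrt{-V}$ is a norm. By Eq. (13) with $z=0$, a step from a point of $N$ multiplies this norm by at most $\sqrt a$. A small ball in this norm is therefore mapped into itself, and Eq. (9) follows near the origin with $\gamma=\sqrt a$.

*Part (b).* Take $1<a<\rho^2$, avoiding the eigenvalues of $Q^2$. An eigenvector $v$ of $Q$ with eigenvalue $\pm\rho$ has $V(v)>0$. Suppose that $B$ is a region of convergence, so that every $G^k$ is defined and analytic on $B$. We shall find a vector $w$ with both $V(w)>0$ and $V(w)\le0$.

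Let $K\subset B\cap N$ be a closed ball about the origin. The sets

$$\{x\in B:\ G^k(x)\in K\text{ for all }k\ge n\},\qquad n=1,2,\dots$$

are closed in $B$ and cover $B$. By Baire's theorem there are an open ball $W\subset B$ and an $n$ such that

$$G^k(W)\subset K\quad\text{for all }k\ge n. \tag{14}$$

Let $r_k$ be the largest rank of $J_k$ on $B$. By the chain rule these integers are nonincreasing, so after enlarging $n$ we have $r_{2n}=r_n$. By the identity theorem, applied to a minor of $J_{2n}$, the rank $r_{2n}$ is attained at some $x\in W$. Put $z=G^n(x)$, which lies in $B$. In the equation

$$J_{2n}(x)=J_n(z)\,J_n(x),$$

the left side has rank $r_n$, and $J_n(z)$ has rank at most $r_n$. Thus $J_{2n}(x)$ and $J_n(z)$ have the same range, and there are vectors $u$ and $w$ with

$$w=J_n(z)\,v=J_{2n}(x)\,u. \tag{15}$$

The point $z$ and all its iterates lie in $N$. Therefore $J_n(z)$ is a product of $n$ matrices satisfying Eq. (12), and

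$$V(w)\ge a^nV(v)>0.$$

On the other hand, for small $s$ both $x$ and $x+su$ lie in $W$. By Eqs. (13) and (14), for every $j\ge 0$,

$$V\bigl(G^{2n}(x+su)-G^{2n}(x)\bigr)\le a^{-j}\,V\bigl(G^{2n+j}(x+su)-G^{2n+j}(x)\bigr). \tag{16}$$

The right side tends to zero as $j\to\infty$, because $K$ is bounded and $a>1$. So the left side is at most zero. Dividing it by $s^2$ and letting $s\to0$ gives $V(w)\le0$, a contradiction.

*Part (c).* Section 3.1 exhibits both possibilities. If Eq. (9) holds on a ball about the origin, put $p=sv$, where $v$ is an eigenvector of $Q$ with eigenvalue $\pm\rho$. Divide by $|s|$ and let $s\to0$. Since $J_k(0)=(-Q)^k$, we obtain $\rho^k\le C\gamma^k$ for every $k$, and therefore $\rho\le\gamma<1$. ∎
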